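# A Short Proof of the Universal Envelopes for Continuous and Discrete T-concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leydold's universal ratio-of-uniforms generators rest on bounding rectangles for distributions that have a known mode and are T-concave for $T(x)=-1/\sqrt{x}$. We derive the continuous and the discrete rectangles from one inequality for finite sequences, whose proof is a telescoping sum followed by $2ab\le a^2+b^2$. No extremal points, convex hulls or dissections are needed. We also obtain the universal squeeze for densities from a single supporting line; at its two endpoints the squeeze requires the density to be upper semicontinuous.

**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Random number generation

**General Terms:** Algorithms, Theory

**Additional Key Words and Phrases:** ratio-of-uniforms method, universal envelope, universal squeeze, convex sequences, T-concave distributions

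## 1. INTRODUCTION

A rejection algorithm needs almost no setup if its hat function can be written down from the mode, the value at the mode and the total mass. Devroye [1984; 1987] found such hats for continuous and discrete log-concave distributions. Leydold [2001] treated the larger class of distributions that are T-concave, in the sense of Hörmann [1995], for $T(x)=-1/\sqrt x$. For later developments see Leydold [2003] and Hörmann, Leydold, and Derflinger [2004].

The main result of Leydold [2001] is an explicit envelope for the ratio-of-uniforms region. It consists of one rectangle in the continuous case (his Theorem 4) and of two rectangles in the discrete case (his Theorem 11). The rejection constant is 2 if the mass on each side of the mode is known, and at most 4 otherwise. The original proof inscribes a triangle in the region. In the discrete case the region is not convex and the triangle need not fit, so a second and harder geometric argument is required.

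In this paper we proceed in the opposite order. We first show that positive numbers $p_0,\dots,p_n$ for which $1/\sqrt{p_k}$ is convex satisfy

$$(n+1)\sqrt{p_0\,p_n}\;\le\;p_0+p_1+\dots+p_n. \tag{1}$$

The discrete envelope can be read off from (1), and the continuous one from its limit as $n\to\infty$. We also give a short proof of the accompanying squeeze, and hence of the hat and squeeze functions (his Theorems 5 and 7). The original statements need small corrections, concerning endpoints, one index and a degenerate case; see Remarks 3 and 5.

Two ingredients have close antecedents. The integral form of (1) is the case $r=-1/2$ of the Hadamard inequality for $r$-concave functions of Gill, Pearce, and Pečarić [1997]. The first step of our proof of (1) divides a three-point convexity inequality by the product of the three values, a device used by Hästö [2002, Lemma 5.2] to study weighted metrics. We assume none of these results. Only basic properties of convex functions of one variable are taken for granted.

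## 2. CONTINUOUS DISTRIBUTIONS

A *density* is a function $f\ge0$ with $0<M=\int f<\infty$. We write $F$ for the c.d.f. of $f/M$, and put $I=\{x:f(x)>0\}$ and $g=1/\sqrt f$ on $I$. The density is *T-concave* if $I$ is an interval and $g$ is convex. A *mode* is a point $\mu$ where $f$ attains its maximum.

### 2.1 Ratio-of-uniforms

The method of Kinderman and Monahan [1977] samples uniformly from

$$\mathcal A=\mathcal A(f)=\{(v,u):0<u\le\sqrt{f(\mu+v/u)}\}.$$

We need two known facts about this region. First, the substitution $v=(x-\mu)u$ gives

$$|\mathcal A|=\int_{-\infty}^{\infty}\int_0^{\sqrt{f(x)}}u\,du\,dx=\frac M2. \tag{2}$$

Second, if $\mathcal A$ is convex, then $f$ is T-concave [Leydold 2000]. Indeed, let $x,y\in I$ and $z=\lambda x+(1-\lambda)y$ with $0\le\lambda\le1$. The point

$$\frac{(z-\mu,\,1)}{\lambda g(x)+(1-\lambda)g(y)}$$

is a convex combination of the points $(x-\mu,1)/g(x)$ and $(y-\mu,1)/g(y)$ of $\mathcal A$. It therefore lies in $\mathcal A$, which means that $z\in I$ and $g(z)\le\lambda g(x)+(1-\lambda)g(y)$.

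So the theorems of this section hold whether one assumes that $f$ is T-concave or that $\mathcal A$ is convex.

### 2.2 A universal envelope

A sequence is *convex* if its increments are nondecreasing.

**Lemma 1.** *Let $n\ge0$ and $p_0,\dots,p_n>0$. If the sequence $g_k=1/\sqrt{p_k}$ is convex, then (1) holds.*

*Proof.* Put $r_k=\sqrt{p_k}$. The last of the first $k$ increments is the largest, so $g_k-g_0\le k(g_k-g_{k-1})$. Multiplying by $r_0r_{k-1}r_k$ and rearranging gives

$$k\,r_0r_k-(k-1)\,r_0r_{k-1}\le r_{k-1}r_k .$$

Sum over $k=1,\dots,n$, add $r_nr_0$ to both sides, and apply $ab\le(a^2+b^2)/2$ to each product on the right:

$$(n+1)\,r_0r_n\le r_0r_1+\dots+r_{n-1}r_n+r_nr_0\le r_0^2+\dots+r_n^2. \qquad\square$$

**Theorem 2** (Leydold [2001], Theorem 4). *For a T-concave density $f$ with mode $\mu$, put*

$$u_m=\sqrt{f(\mu)},\qquad v_m=M/u_m,\qquad v_l=-F(\mu)\,v_m,\qquad v_r=(1-F(\mu))\,v_m,$$

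$$\mathcal R=[v_l,v_r]\times[0,u_m],\qquad \mathcal Q=[-v_m,v_m]\times[0,u_m].$$

*Then $\mathcal A\subseteq\mathcal R\subseteq\mathcal Q$, $|\mathcal R|=2|\mathcal A|$ and $|\mathcal Q|=4|\mathcal A|$.*

*Proof.* Let $a<b$ be points of $I$. By Lemma 1, the average of $f$ over $n+1$ equally spaced points from $a$ to $b$ is at least $\sqrt{f(a)f(b)}$. The function $f$ is bounded, and it is continuous on $(a,b)$ because $g$ is convex. Hence it is Riemann integrable on $[a,b]$, and letting $n\to\infty$ gives

$$(b-a)\sqrt{f(a)f(b)}\le\int_a^b f. \tag{3}$$

Apply this to the interval between $\mu$ and $x$, and bound the integral by the whole mass on that side of $\mu$. We obtain

$$v_l\le(x-\mu)\sqrt{f(x)}\le v_r\qquad\text{for all }x, \tag{4}$$

the cases $x=\mu$ and $x\notin I$ being trivial.

If $(v,u)\in\mathcal A$ and $x=\mu+v/u$, then $u\le\sqrt{f(x)}\le u_m$, and $v=(x-\mu)u$ lies between $0$ and $(x-\mu)\sqrt{f(x)}$. Thus $\mathcal A\subseteq\mathcal R$. Clearly $\mathcal R\subseteq\mathcal Q$, $|\mathcal R|=M$ and $|\mathcal Q|=2M$, so (2) completes the proof. $\square$

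*Remark 1.* If only the continuous case is wanted, (3) also follows by bounding $g$ by its chord:

$$\frac1{b-a}\int_a^b f\;\ge\;\int_0^1\frac{dt}{\big((1-t)g(a)+t\,g(b)\big)^2}=\frac1{g(a)g(b)}.$$

This is the usual proof of the Hadamard inequality mentioned in §1.

### 2.3 A universal squeeze

Put $x_l=v_l/u_m$ and $x_r=v_r/u_m$, and define

$$s(\mu+t)=\begin{cases}
f(\mu)\,(1+t/x_l)^{-2}&\text{for }x_l\le t<0,\\
f(\mu)&\text{for }t=0,\\
f(\mu)\,(1+t/x_r)^{-2}&\text{for }0<t\le x_r,\\
0&\text{otherwise.}
\end{cases}$$

Substituting $t=v/u$ shows that $\mathcal S=\mathcal A(s)$ is Leydold's squeeze region. It consists of the points with $0<u\le u_m$ that satisfy

$$0\le v/u\le x_r\quad\text{and}\quad u\,v_r+v\,u_m\le v_ru_m,$$

or

$$x_l\le v/u\le0\quad\text{and}\quad u\,v_l+v\,u_m\ge v_lu_m.$$

**Theorem 3** (Leydold [2001], Theorem 5). *Let $f$ be a T-concave density with mode $\mu$. Then $|\mathcal S|=|\mathcal A|/2$, and $f(x)\ge s(x)$ for all $x$ other than $\mu+x_l$ and $\mu+x_r$. If $f$ is upper semicontinuous at these two points, then $f\ge s$ everywhere, that is, $\mathcal S\subseteq\mathcal A$.*

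*Proof.* We have $\int s=f(\mu)(x_r-x_l)/2=M/2$, so the area follows from (2).

After translating, multiplying $f$ by a constant and reflecting if necessary, we may assume $\mu=0$, $f(0)=1$ and $0<x<x_r$. Then $x_r=\int_0^\infty f$, and we must show that $g(x)\le1+x/x_r$. Since $f\le1$, there is mass to the right of $x$. Hence $x$ is interior to $I$, and $g$ has a supporting line $\ell$ at $x$.

We may suppose $g(x)>1$. Then $\ell(0)\le1<\ell(x)$, so $\ell(y)=1+(y-a)/b$ for some $0\le a<x$ and $b>0$. From $f\le1$ on $[0,a]$ and $f\le\ell^{-2}$ on $[a,\infty)$ we get $x_r\le a+b$. Therefore

$$g(x)-1=\frac{x-a}{b}\le\frac{x-a}{x_r-a}\le\frac{x}{x_r}.$$

Under upper semicontinuity the endpoint follows by letting $x\uparrow x_r$. $\square$

*Remark 2.* The majorant of $f$ in this proof is one half of the table-mountain hat of Hörmann [1995].

*Remark 3.* Upper semicontinuity is automatic except at the ends of $I$, where it can be arranged by giving $f$ its limiting values. This does not change the distribution. The original statement omits the condition, but it cannot be dropped: for the indicator function of $(-1,1)$ with $\mu=0$ we have $f(\pm1)=0$ and $s(\pm1)=1/4$.

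### 2.4 Hat and squeeze functions

Let $h(\mu)=\tilde h(\mu)=f(\mu)$, and for $t>0$ put

$$h(\mu-t)=\min\{f(\mu),\,v_l^2/t^2\},\qquad h(\mu+t)=\min\{f(\mu),\,v_r^2/t^2\},$$

$$\tilde h(\mu\pm t)=\min\{f(\mu),\,v_m^2/t^2\}.$$

Let $\tilde s$ equal $f(\mu)/4$ on $[\mu+x_l,\mu+x_r]$ and $0$ elsewhere.

**Theorem 4** (Leydold [2001], Theorem 7). *A T-concave density $f$ with mode $\mu$ satisfies*

$$\tilde h\ge h\ge f\ge s\ge\tilde s,$$

*where $f\ge s$ is subject to the endpoint condition of Theorem 3.*

*Proof.* The first inequality holds because $|v_l|,v_r\le v_m$. The second is (4) together with $f\le f(\mu)$. The third is Theorem 3. The last holds because the terms $1+t/x_l$ and $1+t/x_r$ in the definition of $s$ lie between 1 and 2. $\square$

*Remark 4.* The rectangle for the mirror principle [Leydold 2001, Theorem 9] also follows from (4). The function $\varphi(t)=f(\mu+t)+f(\mu-t)$ satisfies $\varphi(t)\le2u_m^2$ and $t^2\varphi(t)\le v_l^2+v_r^2\le v_m^2$.

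## 3. DISCRETE DISTRIBUTIONS

Let $p_i\ge0$, $i\in\mathbb Z$, with $0<M=\sum p_i<\infty$. The vector is *T-concave* if its support consists of consecutive integers and $1/\sqrt{p_i}$ is convex on the support. For a mode $\mu$ put

$$M^-=\sum_{i<\mu}p_i=F(\mu-1)\,M,\qquad M^+=\sum_{i\ge\mu}p_i=(1-F(\mu-1))\,M,$$

where $F$ is again the c.d.f. Let $\mathcal A$ be the region of the step function $x\mapsto p_{\lfloor x\rfloor}$.

**Theorem 5** (Leydold [2001], Theorem 11). *For a T-concave vector with mode $\mu$, let $\mathcal R_d$ be the union of*

$$\Big[-\frac{M^-}{\sqrt{p_{\mu-1}}},\,0\Big]\times\big[0,\sqrt{p_{\mu-1}}\,\big]\qquad\text{and}\qquad\Big[0,\,\frac{M^+}{\sqrt{p_\mu}}\Big]\times\big[0,\sqrt{p_\mu}\,\big].$$

*Define $\mathcal Q_d$ in the same way, with $M$ in place of $M^-$ and $M^+$. Omit the left rectangles if $p_{\mu-1}=0$. Then $\mathcal A\subseteq\mathcal R_d\subseteq\mathcal Q_d$ and $|\mathcal R_d|=2|\mathcal A|$. Moreover $|\mathcal Q_d|=4|\mathcal A|$ if $p_{\mu-1}>0$, and $\mathcal Q_d=\mathcal R_d$ otherwise.*

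*Proof.* Let $(v,u)\in\mathcal A$ and $i=\mu+\lfloor v/u\rfloor$, so that $0<u\le\sqrt{p_i}$.

If $v\ge0$, then $i\ge\mu$ and $u\le\sqrt{p_\mu}$. Lemma 1 applied to $p_\mu,\dots,p_i$ gives

$$v\le(i-\mu+1)\sqrt{p_i}\le M^+/\sqrt{p_\mu}.$$

If $v<0$, then $i\le\mu-1$. A convex sequence is nonincreasing up to its minimum, so $u\le\sqrt{p_i}\le\sqrt{p_{\mu-1}}$. Lemma 1 applied to $p_i,\dots,p_{\mu-1}$ gives

$$-v\le(\mu-i)\sqrt{p_i}\le M^-/\sqrt{p_{\mu-1}}.$$

Hence $\mathcal A\subseteq\mathcal R_d\subseteq\mathcal Q_d$. The areas follow from (2), since $|\mathcal R_d|=M^-+M^+=M$ and each rectangle of $\mathcal Q_d$ has area $M$. If $p_{\mu-1}=0$, then $M^-=0$ and $M^+=M$, so $\mathcal Q_d=\mathcal R_d$. $\square$

*Remark 5.* Formula (24) in the preprint of Leydold [2001] has $1-F(\mu)$ where we have $1-F(\mu-1)$. This is a misprint: it fails for a point mass, and his algorithm SROUD uses $1-F(\mu-1)$. The value $|\mathcal Q_d|=4|\mathcal A|$ given there presupposes $p_{\mu-1}>0$.

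## 4. COMPARISON OF THE PROOFS

We compare with the proofs of Leydold [2001]. We know of no simpler ones, although we have not checked the full texts of the two later accounts cited in §1.

For the continuous rectangle alone, the inscribed triangle is already a short argument, and (3) expresses the same comparison of areas. The gain is that one lemma now covers both cases. The original discrete proof takes the convex hull of the spikes of $\mathcal A$, locates an extremal point, and encloses an edge of the triangle in a quadrangle. It then passes to a worst case and cuts the quadrangle into smaller ones, whose covered and uncovered parts are compared with the help of a figure. The two displayed lines in the proof of Lemma 1 replace all of these steps, and they yield the continuous case as well.

The original squeeze is found by intersecting the parts of $\mathcal R$ cut off by a whole family of lines, and is then carried over to the density by a transformation. Here it comes from one supporting line and the inequality $x_r\le a+b$. Since (4) and Theorem 3 bound $f$ itself, the hat and squeeze functions need no separate derivation.
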